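# Stochastic Approximation under Error Bound Conditions: Optimal Expected Risk with No Tuning Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-pass stochastic approximation for convex risk minimization under an error bound condition (EBC) with exponent $\theta$ and constant $\alpha$. Liu, Zhang, Zhang, Jin and Yang (2018) adapt to $\theta\in(0,1]$ and $\alpha$ at the cost of a factor $\log n\log\log n$ in the sample size, given a gradient bound $G$ and a bound on the initial distance. We remove this factor and both inputs. Our algorithm is given only the feasible set and the number of samples, and it evaluates one subgradient per sample. For every $\theta\in(0,2)$, its expected excess risk has the minimax order $(\alpha G^2/n)^{1/(2-\theta)}$, up to a remainder that decays faster than any power of $n$. The optimal set may be any convex set. The same run is optimal at all confidence levels $1-\delta$ up to a power of $\log\log(1/\delta)$.

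## 1. Introduction

We consider the risk minimization problem
$$\min_{w\in\mathcal W}P(w)\triangleq\mathbb E_z[f(w,z)],\tag{1}$$
where $P$ is convex and $\mathcal W\subset\mathbb R^d$ is compact and convex with diameter at most $R$. Write $\mathcal W_*$ for the optimal set and $P_*$ for the optimal risk. A stochastic approximation (SA) method sees $n$ i.i.d. samples in sequence and evaluates one stochastic subgradient on each. All norms are Euclidean.

**Definition 1.** Let $\theta\in(0,2)$ and $\alpha>0$. Problem (1) satisfies EBC$(\theta,\alpha)$ if $\operatorname{dist}(w,\mathcal W_*)^2\le\alpha(P(w)-P_*)^\theta$ for all $w\in\mathcal W$.

The main algorithmic theorem of Liu et al. [11] (their Result III) covers $\theta\le1$. Their method, ASA, takes a gradient bound $G$ and a bound $R_0$ on the initial distance to $\mathcal W_*$. With probability $1-\delta$ its excess risk is
$$O\Big(\frac{\bar\alpha\,\log n\,\log(\log n/\delta)}{n}\Big)^{\frac1{2-\theta}},\qquad\bar\alpha=\max\{\alpha G^2,(R_0G)^{2-\theta}\}.\tag{2}$$

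We show that adaptation to the EBC costs only a constant factor, even in expectation and even when $G$ is unknown. For any $p\ge1$, put
$$\psi(\nu)=(\alpha G^2\nu)^{\frac1{2-\theta}}+GR\,\nu^p,\qquad\Lambda=\log(20/\delta).$$

- **Result I.** One algorithm, which knows none of $\theta,\alpha,G,R_0,\delta,p$, has expected excess risk $O(\psi(1/n))$ for every $\theta\in(0,2)$. For every $\delta$, its excess risk is at most $(\log\Lambda)^{O(1)}\,O(\psi(\Lambda/n))$ with probability $1-\delta$.
- **Result II.** If $G$, $\delta$ and upper bounds on $\theta$ and $p$ are supplied, its main subroutine attains $O(\psi(\Lambda/n))$ with probability $1-\delta$.
- **Result III.** The leading term of $\psi$ is necessary, in expectation and at each confidence level, even when all parameters are known.

Result I is the main contribution. Result III is a standard two-point argument, included for completeness.

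## 2. Related Work

With known parameters, optimal or nearly optimal rates are available under strong convexity [8], uniform convexity [9] and growth conditions [13, 16]. Ramdas and Singh [13] also prove lower bounds. Juditsky and Nesterov [9] adapt to unknown uniform convexity by dividing the budget among about $\log n$ step sizes. ASA [11] carries this scheme over to the EBC. Asi, Levy and Duchi [1] use a similar scheme that also covers $\theta>1$, given an upper bound on $\theta$. All three adaptive methods lose logarithmic factors. For exact oracles, restart schemes without such factors are studied in [15].

The sharpest related stochastic results we know concern an unknown distance to the optimum. Carmon and Hinder [3] adapt to it, and by restarts to strong convexity, up to doubly logarithmic factors. They take $\delta$ and a gradient bound as inputs. Lawrence et al. [10] remove these factors for an unknown distance at a prescribed confidence level, but they must solve an empirical risk minimization problem.

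Without a growth condition, SA cannot adapt for free [4]. An unknown distance costs the square root of a logarithm in expectation, and an unknown gradient bound in addition can cost a polynomial factor. Result I shows that these costs do not arise for the EBC rates. To our knowledge, no logarithm-free adaptive bound on the expected risk under the EBC has been published, even for $\theta=1$ and known $G$.

Several of our ingredients are borrowed. Geometrically growing epochs come from [8, 9]. Judging a step size by the distance travelled comes from [3]. Truncating gradients at a running maximum appears in [5]. The squared-norm potential behind Lemma 8 is that of Blackwell [2]. The probes, the labelled lists and the way we combine confidence levels are, as far as we know, new.

## 3. Parameter-free Stochastic Approximation

**Assumption 1.** Problem (1) satisfies EBC$(\theta,\alpha)$. A query at $w\in\mathcal W$ draws a fresh sample $z$ and returns an answer $g(w,z)$ with $\|g(w,z)\|\le G$, whose mean is a subgradient of $P$ on $\mathcal W$ at $w$.

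### 3.1 The algorithm

The core routine, Refine, starts with a tiny step size and raises it only on evidence that the current risk is large. Doubling the step size is affordable when few doublings remain, so we also need a way to jump close to the right value.

The jumps come from *probes*. Let $c$ be the current center and $v$ a sum of recent gradients. A probe finds how far the ray $c-sv$ stays near $\mathcal W_*$. Just beyond that distance it obtains a correction that shortens $v$, and it labels the correction by the distance. It also moves $c$ a tiny fraction of the way along the ray. If the ray runs far along $\mathcal W_*$, convexity then prevents later gradients from continuing to point along $v$. Consequently, when a long sum can be shortened only by using a large label, that label certifies a large step size.

Refine barely harms an input that is already good. We can therefore run it at increasing confidence levels, with each stage repairing possible failures of the earlier ones.

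For integers $\ell\ge16$ define
$$N_\ell=2^{\ell^2},\quad M_\ell=N_\ell^{1/4},\quad\omega_\ell=N_\ell^{-1/2},\quad\gamma_\ell=2^{-\ell^3},\quad\beta_\ell=2^{-N_\ell^{1/8}}.$$
Algorithms 1–4 work on a compact convex set $\Omega\subseteq\mathcal W$ with diameter bound $R>0$, and use answers of norm at most $1$. The integer $m$ is a power of $4$, and $K\ge16$. We write $\vee$ for max and $\wedge$ for min.

**Algorithm 1: SSG$(y,\eta,\rho,T,b)$.** Set $x_0=\Pi_\Omega(y)$. While $t<T$ and $\|x_t-y\|<\rho$, set $x_{t+1}=\Pi_\Omega(x_t-\eta g_t)$, where $g_t$ averages $b$ answers at $x_t$. Let $\tau$ be the final index and $D=y-x_\tau$. The run *exits* if $\|D\|\ge\rho$.

**Algorithm 2: Solve$_K(\Omega,R,w,m,b)$.**

1. If $m>N_K^2$, set $w_0=\mathrm{Solve}_{K+1}(\Omega,R,w,m/16,2b)$. Otherwise set $w_0=w$.
2. Make $b$ queries at $w_0$. (They serve only to expose large gradients.)
3. If $m\le N_K^2$, return $w_0$. Otherwise return $\mathrm{Refine}_K(w_0)$.

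A *list* $\mathcal A$ is a finite set of pairs $(v,\sigma)$, each a vector with a *label* $\sigma\ge0$. Put
$$|\mathcal A|_\sigma=\min\{\|v\|:(v,\sigma')\in\mathcal A,\ \sigma'\le\sigma\},\qquad\min\emptyset=\infty.$$

**Algorithm 3: Refine$_K(w_0)$.** Let $M=M_K$ and $L=K\vee\lceil\log_2\log_2m\rceil$. The center $c=w_0$ and the step size $\eta=\beta_KRm^{-K}$ are shared by all steps below. Execute $N_K$ sibling *nodes* of level $K$ in turn. Return the average of the iterates $x_t$, $t<\tau$, of all *trials*. Nodes and trials are defined as follows.

A node of level $\ell$ is *simple* if $\ell=L$, or if it immediately follows a sibling during which no doubling occurred. Otherwise it is *compound*. It has $N_{\ell+1}/N_\ell=2^{2\ell+1}$ children.

The children of a compound node are nodes of level $\ell+1$. The children of a simple node are trials. A trial runs SSG$(c,\eta,M\eta\sqrt T,T,b)$ with $T=m/N_{\ell+1}$. It returns the list $\{(V,0)\}$, where $V=D/(2M\eta\sqrt m)$.

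A node starts with $\mathcal A=\{(0,0)\}$ and does the following for each child. At level $K$ it performs only (b).

- **(a) Extend.** From each pair $(v,\sigma)$ now in $\mathcal A$, grow a *chain*. While $\|v\|\ge2\gamma_\ell$, compute $(v',\sigma')=\mathrm{Probe}_\ell(v)$, set $(v,\sigma)\leftarrow(v',\sigma\vee\sigma')$, and add this pair to $\mathcal A$.
- **(b) Execute** the child, obtaining a list $\mathcal B$.
- **(c) Merge.** Replace $\mathcal A$ by $\{(v+v',\sigma\vee\sigma'):(v,\sigma)\in\mathcal A,\ (v',\sigma')\in\mathcal B\}$. Then *prune*: delete the pairs with $\|v\|>1$, and for each value of $\lfloor\|v\|/\gamma_\ell\rfloor$ keep one pair of least label.
- **(d) Test.** Let $\mathcal A_1,\dots,\mathcal A_j=\mathcal A$ be the lists of all level-$\ell$ nodes so far. Let $\hat\sigma$ be the least $\sigma\ge0$ such that
$$\sum_{k=i}^j|\mathcal A_k|_\sigma^2\le\Big(1+\frac1\ell\Big)\frac{j-i+1}{N_\ell}+\omega_\ell\quad\text{for all }i\le j,\tag{3}$$
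or $\infty$ if there is none. If $\hat\sigma<\infty$, set $\eta\leftarrow\eta\vee\beta_\ell^3\hat\sigma/(M\sqrt m)$.

A simple node *fails* if more than half of its trials exit. Its last action is then the *doubling* $\eta\leftarrow2\eta$. Every node returns its list $\mathcal A$.

**Algorithm 4: Probe$_\ell(v)$.** Let $\gamma=\gamma_\ell$, $m'=\gamma^6m$, $b'=b/\gamma$ and $s=R/\gamma$.

1. For $k=\log_4m',\dots,1,0$, put $T=m'/4^k$ and make $\ell$ *attempts*. An attempt runs SSG$(c-sv,\gamma^6s/\sqrt T,\gamma s,T,2^kb')$. It *succeeds* if $\|v+D/(2s)\|^2\le\|v\|^2-\gamma^2/8$. In that case set $v'=v+D/(2s)$ and $\sigma'=s/\gamma^6$, and then halve $s$.
2. Put $y=c-sv$ and $\rho=8\gamma s$. Run SSG$(y,\gamma^6s/\sqrt{m'},\rho,m',b')$. If it exits, set $u=c$. Otherwise set $u=\mathrm{Solve}_\ell(\Omega\cap B(y,\rho),R\wedge2\rho,\Pi_\Omega y,m',b')$.
3. Set $c\leftarrow(1-\beta_\ell)c+\beta_\ell u$ and return $(v',\sigma')$.

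**Algorithm 5: Sweep$(T)$.** Start from a fixed $w=w_1\in\mathcal W$. For $j=1,2,\dots$, as long as $T\ge8j^22^j$, set
$$w\leftarrow\mathrm{Solve}_{K_j}(\mathcal W,R,w,m_j,2^j).$$
Here $K_j=\lceil4\sqrt{16+\log_2j}\,\rceil$, and $m_j$ is the largest power of $4$ not exceeding $T/(8j^22^j)$. Spend the rest of the $T$ samples on queries at the final $w$, and return it.

**Algorithm 6: PFSA$(\mathcal W,R,n)$.**

1. Set $T=T_0=\lfloor n/(4\log_2n)\rfloor$. Query $w_1$ exactly $T_0$ times, and let $\hat G$ be the largest norm seen. If $\hat G=0$, return $w_1$.
2. Until the samples run out, run Sweep$(T)$ on the answers divided by $\hat G$.
   - If the sweep completes, record its output with score $T/\sqrt{\hat G}$ and double $T$.
   - If an answer has $\|g\|>\hat G$, abort the sweep and set $\hat G=2\|g\|$ and $T=T_0$.
3. If there were at least $\log_2n$ aborts, return $w_1$. Otherwise return a recorded point of highest score.

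### 3.2 Guarantees

**Theorem 1 (Result I).** Suppose Assumption 1 holds, and let $p\ge1$. There is a constant $C$, depending only on $\theta$ and $p$, such that for $n\ge16$ the output $\hat w$ of PFSA satisfies
$$\mathbb E[P(\hat w)]-P_*\le C\left[\Big(\frac{\alpha G^2}{n}\Big)^{\frac1{2-\theta}}+\frac{GR}{n^p}\right].$$
Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$P(\hat w)-P_*\le C(\log\Lambda)^C\,\psi(\Lambda/n).\tag{4}$$
For $\theta\le1$ and $p=1$, the constant $C$ is absolute.

**Theorem 2 (Result II).** For each integer $q\ge2$ there are constants $K_0$ and $C$ with the following property. Suppose Assumption 1 holds and $q\ge\frac\theta{2-\theta}\vee2p$. Let $b=\lceil\Lambda\rceil\le n/2$, and let $m$ be the largest power of $4$ not exceeding $n/(2b)$. Then $\mathrm{Solve}_{K_0}(\mathcal W,R,w_1,m,b)$, run on the answers divided by $G$, uses at most $n$ samples. With probability at least $1-\delta$, its excess risk is at most $C\psi(\Lambda/n)$.

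**Theorem 3 (Result III).** Let $\theta\in(0,2)$, $\alpha,G>0$, $\delta\le1/20$ and $n\ge\log(1/\delta)$. There are two problems on a common interval, both satisfying Assumption 1, with the following property. For any estimator using $n$ samples, on one of the two problems, with probability greater than $\delta$,
$$P(\hat w)-P_*\ge\frac12\Big(\frac{\alpha G^2\log(1/\delta)}{6n}\Big)^{\frac1{2-\theta}}.$$

**Remark.** Taking $\delta=1/20$ gives the matching lower bound in expectation.

To compare with (2), suppose $R_0$ is known and work on $\mathcal W\cap B(w_1,2R_0)$. By Lemma 1(iii), this multiplies $\alpha$ by at most $9$. For $\theta\le1$ and $\nu\le1$ we then have $\psi(\nu)=O((\bar\alpha\nu)^{1/(2-\theta)})$. Thus our bounds remove both factors in (2) that grow with $n$. They also remove $R_0$ from the leading term.

The upper bounds rest on one proposition. Fix an integer $q\ge1$. When analyzing Algorithms 1–4, we write $P$ for the rescaled objective and put $\Delta(w)=P(w)-\min_\Omega P$. Let $\operatorname{dist}(y)$ be the distance from $y$ to $\arg\min_\Omega P$. Let $r(m)$ be the least $r$ such that
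$$R\le rm^{q/2}\quad\text{and}\quad\operatorname{dist}(w)\le\frac{\sqrt m\,\Delta(w)}\kappa+r\kappa^q\quad\text{for all }w\in\Omega,\ \kappa\ge1.\tag{5}$$
Put $\chi(m)=r(m)/\sqrt m$.

We allow the conditional mean of an answer to differ from a subgradient. The *bias* of a call is the sum of the norms of these differences over all its answers.

**Proposition 1.** There is $K_0=K_0(q)$ such that the following holds for $K\ge K_0$, outside an event of probability at most $e^{-b}$. If the call $\mathrm{Solve}_K(\Omega,R,w,m,b)$ has bias at most $b$, then its output satisfies
$$\Delta(\hat w)\le N_K^{4q}\chi(m),\tag{6}$$
$$\Delta(\hat w)\le(1+12/M_K)\Delta(w)+2\sqrt{\beta_K}\,\chi(m).\tag{7}$$

Inequality (7) lets us chain confidence levels. The tolerance for bias lets us do without $G$.

## 4. Applications

**Quadratic and $\ell_1$ regularized problems.** A convex quadratic risk on a bounded polyhedron satisfies EBC$(1,\alpha)$, and so does its $\ell_1$ regularized version on an $\ell_1$ ball [11]. The Hessian may be singular, so the minimizer need not be unique. For bounded data, PFSA has expected excess risk $O(1/n)$ without knowing the bound on the data.

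**Piecewise linear problems.** A convex piecewise linear risk on a bounded polyhedron satisfies $\operatorname{dist}(w,\mathcal W_*)\le c\,(P(w)-P_*)$ for some $c$ (see [11]). Hence the EBC holds for every $\theta<2$, and the expected excess risk of PFSA decays faster than every power of $n$. The guarantee for ASA in this case is $\widetilde O(1/n)$.

## 5. Conclusion

Under an error bound condition, one-pass SA attains the minimax expected risk without knowing the exponent, the growth constant or the gradient bound.

The result concerns oracle complexity. Its constants are very large, and the method projects onto intersections of $\mathcal W$ with several balls, so we do not propose it as a practical replacement for ASA. We do not know whether the factor $(\log\Lambda)^C$ in (4) is necessary when $\delta$ is not supplied.

## References

[1] H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS, 2021.

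[2] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[3] Y. Carmon, O. Hinder. Making SGD parameter-free. COLT, 2022.

[4] Y. Carmon, O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.

[5] A. Cutkosky. Artificial constraints and hints for unbounded online learning. COLT, 2019.

[6] J. Bretagnolle, C. Huber. Estimation des densités: risque minimax. *Z. Wahrsch. Verw. Gebiete*, 1979.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[8] E. Hazan, S. Kale. Beyond the regret minimization barrier. *JMLR*, 2014.

[9] A. Juditsky, Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.

[10] J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon, O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336.

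[11] M. Liu, X. Zhang, L. Zhang, R. Jin, T. Yang. Fast rates of ERM and stochastic approximation: adaptive to error bound conditions. arXiv:1805.04577.

[12] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[13] A. Ramdas, A. Singh. Optimal rates for first-order stochastic convex optimization under Tsybakov noise condition. arXiv:1207.3012.

[14] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] Y. Wu, B. Grimmer. A parameter-free restart scheme without logarithmic overheads in sublinear regimes. arXiv:2605.30502.

[16] Y. Xu, Q. Lin, T. Yang. Stochastic convex optimization: faster local growth implies faster global convergence. ICML, 2017.

## Appendix A. Preliminary Lemmas

**Lemma 1.**

(i) $r(m)\le R$.

(ii) If $m'\le m$, then $r(m')\le(m/m')^{q/2}r(m)$.

(iii) If $\operatorname{dist}(y)\le\rho/2$, then $\Omega'=\Omega\cap B(y,\rho)$ has the same minimum value as $\Omega$. Each $w\in\Omega'$ is within $3\operatorname{dist}(w)$ of a minimizer in $\Omega'$. With any diameter bound at most $R$, the quantity $r(m)$ for $\Omega'$ is at most $3^{q+1}$ times that for $\Omega$.

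*Proof.* For (i), the value $r=R$ satisfies (5). For (ii), replace $\kappa$ by $\kappa\sqrt{m/m'}$.

For (iii), let $w^*,y^*$ be the minimizers nearest to $w,y$, and put $\lambda=\operatorname{dist}(w)/(\operatorname{dist}(w)+\rho/2)$. The minimizer $(1-\lambda)w^*+\lambda y^*$ lies within $(1-\lambda)(\rho+\operatorname{dist}(w))+\lambda\rho/2=\rho$ of $y$. Its distance from $w^*$ is at most $\lambda\|w-y\|\le2\operatorname{dist}(w)$. The last claim follows by using (5) with $3\kappa$. ∎

For an SSG run, let $\xi_t$ be $g_t$ minus the corresponding subgradient. Put $\Xi=\sum_{t<\tau}\xi_t$ and $Z=\sum_{t<\tau}\langle\xi_t,y-x_t\rangle$.

**Lemma 2.** For every $x\in\Omega$,
$$\langle D,x-y\rangle+\tfrac12\|D\|^2+\eta\sum_{t<\tau}\Delta(x_t)\le\tfrac12\eta^2\tau+\eta\tau\Delta(x)+\eta\langle\Xi,x-y\rangle+\eta Z.$$

*Proof.* Sum the inequalities $\|x_{t+1}-x\|^2\le\|x_t-x\|^2+2\eta\langle g_t,x-x_t\rangle+\eta^2$. Then use the subgradient inequality, $\|x_0-x\|\le\|y-x\|$, and $x-x_\tau=D+x-y$. ∎

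**Lemma 3.** Consider at most $T$ predictably chosen SSG steps of batch size $b'$. Let $a_t$ be predictable vectors with $\sum\|a_t\|^2\le A^2$, and let $\kappa\ge2$. For each of the bounds
$$\max_k\Big\|\sum_{t\le k}\xi_t\Big\|\le\kappa\sqrt T,\qquad\max_k\Big|\sum_{t\le k}\langle\xi_t,a_t\rangle\Big|\le\kappa A,$$
there is an event of conditional probability at most $2e^{-b'\kappa^2/32}$ outside which the bound holds whenever the bias is at most $b'$.

*Proof.* The bias contributes at most $1\le\kappa\sqrt T/2$ to the first sum and at most $A\le\kappa A/2$ to the second. What remains are martingales.

A Hilbert space martingale with increments bounded by $c_i$ ever reaches norm $x$ with probability at most $2\exp(-x^2/(2\sum c_i^2))$ [12, Theorem 3.5]. In the first sum there are at most $b'T$ increments, each of norm at most $2/b'$. For the second sum, Hoeffding's lemma [7] and the maximal inequality for nonnegative supermartingales give $2\exp(-b'x^2/(2A^2))$. ∎

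**Lemma 4.** For $K\ge16$ and any answers, Solve$_K$ is well defined and uses at most $2mb$ samples. Each execution of Refine makes at most $\gamma_\ell^{-4}$ probes of level $\ell$, not counting those inside recursive calls.

*Proof.* If $L=K$, then $m>N_K^2\ge N_{L+1}$ and there are no probes. If $L>K$, then $\log_2m>2^{L-1}\ge6L^3$. So all run lengths are positive integers, and recursive calls have smaller $m$.

In the first attempt of a probe, $y=c-sv$ is at distance at least $s\|v\|-R\ge R=\rho$ from $\Omega$, so $\tau=0$. Lemma 2 with $x=c$ gives $\langle D,sv\rangle\le-\|D\|^2/2$. The attempt therefore succeeds, and the output of the probe is defined.

A chain contains at most $8\gamma_\ell^{-2}$ probes. A pruned list has at most $2/\gamma_\ell$ pairs, and level-$\ell$ nodes have at most $N_{\ell+1}$ children in total. This gives the probe count.

By induction on $m$, a probe uses at most $(2\ell+3)m'b'=(2\ell+3)\gamma_\ell^5mb$ samples. The trials use at most $mb$. The total is at most
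$$mb/4+b+mb+\sum_{\ell>K}(2\ell+3)\gamma_\ell\, mb\le2mb.\qquad∎$$

In particular, Sweep$(T)$ spends at least $T/2$ samples at its final point.

## Appendix B. Proof of Proposition 1

We use induction on $m$, for all other arguments and all $K\ge K_0$ at once. Numerical inequalities below hold once $K_0$ is large in terms of $q$. They use only that each of
$$2^\ell,\qquad N_\ell,\qquad1/\gamma_\ell,\qquad1/\beta_\ell$$
eventually exceeds every fixed power of the preceding one, and that $\beta_{\ell+1}\le\beta_\ell^2$.

Assume the bias is at most $b$. Recursive calls have larger batch sizes, so they inherit this hypothesis. Write $r=r(m)$ and $\chi=\chi(m)$.

One of the $b$ queries at $w_0$ has bias at most $1$. Hence $P$ has a subgradient of norm at most $2$ at $w_0$, and $\Delta(w_0)\le2R$. If $m\le N_K^2$, then $2R\le2m^q\chi\le N_K^{4q}\chi$. This proves (6), and (7) is trivial.

Now let $m>N_K^2$. Condition on the past at the start of Refine, and put
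$$\epsilon=\Delta(w_0)+\sqrt{\beta_K}\,\chi,\qquad\bar r=\epsilon\sqrt m,\qquad\sigma_\ell=\bar r/\beta_\ell^3,\qquad\omega'_\ell=2^{-\ell/2}\omega_\ell.$$
Then $0<\epsilon\le3R$. By (5), the initial step size is at most $\beta_K\chi\le\epsilon/M$.

Nodes, trials and probes will mean those of this execution, excluding recursive calls. For a child or a set of trials $J$, let $V_J$, $\Xi_J$ and $\tau_J$ be the sums over its trials. A trial of a level-$\ell$ node has $\|D\|\le\rho+\eta$, so $\|V\|^2\le1/N_{\ell+1}$.

### B.1 The good event

For a child $J$ of a node of level $\ell>K$, we define a vector $a_J$. Take a pair attaining $|\mathcal A|_{\sigma_\ell}$ just before step (a), and let $v_J^-$ be the last vector of its chain whose label is at most $\sigma_\ell$. If $v_J^-$ was probed, put $a_J=(c-u)/s$, using the center before that probe and its final $u,s$. In all other cases put $a_J=0$.

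The vector $a_J$ is determined before $J$ starts. Let
$$Y_J=\frac{\langle\Xi_J,a_J\rangle}{M\sqrt m}\,\mathbf 1\{\|a_J\|^2\le4\omega'_\ell\}.$$

We work on the event that the following four statements hold.

- **(E1)** Each SSG run made directly by a probe has $\|\Xi\|\le2\sqrt T$ and $|Z|\le2\rho\sqrt T$. Each call to Solve made by a probe satisfies (6).
- **(E2)** The sum of $\Xi$ over all trials has norm at most $M\sqrt m$. The sum of $Z$ over any consecutive trials, all with $\eta\le4\epsilon/M$, is at most $m\epsilon/M$.
- **(E3)** In each simple node, at least half of the trials have $Z\le(M/5)\rho\sqrt T$.
- **(E4)** For each $\ell>K$, order all children of level-$\ell$ nodes by time. Any $k$ consecutive ones have $\sum Y_J\le2\ell\sqrt{\omega'_\ell k/N_{\ell+1}}$.

We bound the exceptional probabilities by Lemma 3.

For (E1), use $\kappa=2$ and the induction hypothesis. The probability is at most $9\ell e^{-b/(8\gamma_\ell)}$ per probe.

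For (E2), use $\kappa=M$ for the first claim. For the second, take $a_t=(c-x_t)\mathbf 1\{\eta\le4\epsilon/M\}$, $A=4\epsilon m/M^2$ and $\kappa=M/8$, and subtract two partial sums.

For (E3), each trial is exceptional with conditional probability at most $2e^{-bM^2/800}$. More than half of $B=2^{2\ell+1}$ trials are exceptional with probability at most $2^B(2e^{-bM^2/800})^{B/2}\le e^{-b4^\ell}$.

For (E4), use $\kappa=M\ell$ for each of at most $N_{\ell+1}^2$ index intervals.

The total is at most
$$4e^{-bM^2/2048}+\sum_{\ell\ge K}\Big(9\ell\gamma_\ell^{-4}e^{-b/(8\gamma_\ell)}+N_\ell e^{-b4^\ell}+2N_{\ell+1}^2e^{-bM^2\ell^2/32}\Big)\le e^{-2b}.$$

### B.2 Probes and centers

**Lemma 5.** Suppose a level-$\ell$ probe starts at a center with $\Delta(c)\le2\epsilon$. Write $\gamma=\gamma_\ell$ and $\beta=\beta_\ell$.

(i) If $c+h\in\Omega$ and $\Delta(c+h)\le3\epsilon$, then $\langle v'-v,h\rangle\le2\gamma^6(\sigma'+\bar r+\|h\|)$.

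(ii) $\Delta(u)\le\gamma^{-20q}\epsilon/\sqrt\beta$.

(iii) If $\sigma'>\sigma_\ell$, then the final $s$ satisfies $s\ge2\bar r/\beta^2$ and $\|(c-u)/s-v\|\le8\gamma$.

*Proof.* Every run in the probe has $y=c-sv$ and $\eta\sqrt T=\gamma^6s$. It also has $\|D\|\le\|y-c\|\vee(\rho+\eta)\le s$. Lemma 2 and (E1) give
$$\langle D,x-y\rangle+\tfrac12\|D\|^2+\eta\sum_{t<\tau}\Delta(x_t)\le\eta T\Delta(x)+\gamma^6s\,(2\|x-y\|+3\rho).\tag{8}$$
For $x=c+h$ as in (i), this implies
$$\langle D,h+sv\rangle+\tfrac12\|D\|^2\le3\gamma^6s\,(\bar r+\|h\|+s).\tag{9}$$
Hence $\langle D/(2s),h\rangle\le s+2\gamma^6(\bar r+\|h\|)$. Applied to the last successful attempt, this proves (i).

*The search over $s$.* Put $\Theta=\gamma^{-9q}\bar r/\sqrt\beta$, so that $\Theta\ge\gamma^{-9q}(r\vee\bar r)$. Define
$$\phi(s)=\operatorname{dist}(c-sv)-\operatorname{dist}(c)-2\gamma s.$$
This function is convex with $\phi(0)=0$, so $\phi(s/2)\le\phi(s)/2$. Also $\phi(s)\le s$.

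We claim that an unsuccessful attempt at stage $k$ implies $\phi(s)\le2^{qk}\Theta$. This is clear if $s<\bar r$ or $\operatorname{dist}(y)\le2\gamma s$, so assume neither holds. If the run exited, (9) with $h=0$ would give
$$\|v+D/(2s)\|^2\le\|v\|^2-\gamma^2/4+6\gamma^6,$$
which is a success. So the run did not exit, and $\tau=T$.

Its average iterate $\bar x$ is within $\gamma s$ of $y$, whence $\operatorname{dist}(\bar x)\ge\operatorname{dist}(y)/2$. Apply (8) with the minimizer nearest to $y$. This gives $\eta T\Delta(\bar x)\le2\gamma s\operatorname{dist}(y)$, that is,
$$\sqrt m\,\Delta(\bar x)\le2^{k+1}\gamma^{-8}\operatorname{dist}(y).$$
Now (5) with $\kappa=2^{k+3}\gamma^{-8}$ gives $\operatorname{dist}(y)\le4r\kappa^q\le2^{qk}\Theta$. The claim follows.

Initially $\phi(s)\le R/\gamma\le(m')^{q/2}\Theta$. In each stage, either some attempt is unsuccessful or $s$ is halved $\ell\ge q$ times. By induction, $\phi(s)\le2^{qk}\Theta$ after stage $k$. Since $\operatorname{dist}(c)\le2\bar r+r\le\Theta$, step 2 starts with
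$$\operatorname{dist}(y)\le2\gamma s+2\Theta.$$

*Case $s\ge2\Theta/\gamma$.* Here $\operatorname{dist}(y)\le3\gamma s$. With the nearest minimizer, (8) gives $\frac12\|D\|^2\le3\gamma s\|D\|+30\gamma^7s^2$. So $\|D\|<8\gamma s$, the run in step 2 does not exit, and $\|u-y\|\le8\gamma s$. By Lemma 1(ii)–(iii), (6) and $N_\ell^{4q}\le1/\gamma$,
$$\Delta(u)\le3^{q+1}\gamma^{-3q-4}\chi.$$
Since $\chi\le\epsilon/\sqrt\beta$, this proves (ii) in the present case.

If $\sigma'>\sigma_\ell$, then $s=\gamma^6\sigma'/2\ge2\bar r/\beta^2\ge2\Theta/\gamma$. So this case applies, and (iii) follows from $\|u-y\|\le8\gamma s$.

*Case $s<2\Theta/\gamma$.* If the run in step 2 exits, then $u=c$ and (ii) holds. Otherwise its average iterate $\bar x$ lies in $B(y,\rho)$, and (8) with $x=c$ gives $\Delta(\bar x)\le2\epsilon+\gamma^{-9}s/\sqrt m$. By (6) and Lemma 1(i),
$$\Delta(u)\le\Delta(\bar x)+\frac{2\rho}{\gamma\sqrt{m'}}\le2\epsilon+4\gamma^{-9q-10}\frac\epsilon{\sqrt\beta}.$$
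This proves (ii). ∎

Call $h$ *admissible* at a given moment if $c+h\in\Omega$ and $\Delta(c+h)\le3\epsilon$ for the current center and all later centers.

**Lemma 6.**

(i) Every center has $\Delta(c)\le(1+1/M)\epsilon$.

(ii) Let $h_*=(1-1/M)(w_0^*-w_0)$, where $w_0^*$ is the minimizer nearest to $w_0$. Every center has $c+h_*\in\Omega$ and $\Delta(c+h_*)\le2\epsilon/M$.

(iii) For a child $J$ of a node of level $\ell>K$, the vector $(\bar r/\beta_\ell)a_J$ is admissible when $J$ starts. If $v_J^-$ exists, then $\|a_J-v_J^-\|\le8\gamma_\ell$.

(iv) Let $J$ be a child of a node of level $\ell\ge K$, and let $h$ be admissible when $J$ starts. Every pair $(v,\sigma)$ returned by $J$ with $\sigma\le\bar r$ satisfies
$$\langle v-V_J,h\rangle\le\gamma_{\ell+1}(\bar r+\|h\|).$$

*Proof.* Number the probes, and write $c_0=w_0$ and $c_i=(1-\lambda_i)c_{i-1}+\lambda_iu_i$. By Lemma 4, $\sum\lambda_i\le1/M$. By Lemma 5(ii) and induction over the probes,
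$$\sum_i\lambda_i\Delta(u_i)\le\epsilon\sum_{\ell>K}\gamma_\ell^{-20q-4}\sqrt{\beta_\ell}\le\epsilon/M,$$
and (i) holds by convexity.

For $j\ge i$, the center $c_j$ is a convex combination of $c_i$, with weight at least $1-1/M$, and of $u_{i+1},\dots,u_j$, with weights at most $\lambda_{i+1},\dots,\lambda_j$. So for $x\in\Omega$ and $0\le\mu\le1-1/M$, the point $c_j+\mu(x-c_i)$ lies in $\Omega$, and
$$\Delta(c_j+\mu(x-c_i))\le(1-\mu)\Delta(c_i)+\mu\Delta(x)+\epsilon/M.$$
Taking $i=0$, $x=w_0^*$ and $\mu=1-1/M$ gives (ii).

Taking $x=c_{i-1}$ shows that $\mu\lambda_i(c_{i-1}-u_i)$ is admissible after probe $i$, for every $\mu\in[0,1/2]$. With Lemma 5(iii), this proves (iii) when $v_J^-$ was probed. Otherwise $a_J=0$, and $\|v_J^-\|<2\gamma_\ell$ if it exists.

For (iv), $v-V_J$ is a sum of corrections from distinct probes inside $J$, each with label at most $\bar r$. By Lemmas 4 and 5(i), its inner product with $h$ is at most $\sum_{k>\ell}4\gamma_k^2(\bar r+\|h\|)$. ∎

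### B.3 The step size stays small

An *incident* is either a level-$\ell$ test with $\hat\sigma>\sigma_\ell$, or a doubling applied to some $\eta>2\epsilon/M$. Before the first incident, tests never raise $\eta$ above $\epsilon/M$, and therefore $\eta\le4\epsilon/M$.

Let $J$ be a set of consecutive trials before the first incident. Suppose $c+h\in\Omega$ and $\Delta(c+h)\le\epsilon'$ for all their centers. Divide Lemma 2 by $\eta$, sum over $J$, and use (E2):
$$2M\sqrt m\,\langle V_J,h\rangle+\sum_{J}\sum_{t<\tau}\Delta(x_t)\le\tau_J\Big(\epsilon'+\frac{2\epsilon}M\Big)+\langle\Xi_J,h\rangle+\frac{m\epsilon}M.\tag{10}$$

**Lemma 7.** After every merge at level $\ell>K$ that precedes the first incident, (3) holds at $\sigma=\bar r$ with $5\omega_\ell$ in place of $\omega_\ell$.

*Proof.* We use downward induction on $\ell$. Call the first level-$\ell$ test with $\hat\sigma>\bar r$ the *alarm*. The claim holds at all earlier tests. We show that the values $|\mathcal A|_{\bar r}$ of the alarm's node and of all later level-$\ell$ nodes sum to at most $2\sqrt{\omega_\ell}$. Their squares then add at most $4\omega_\ell$ to (3), which proves the lemma.

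Unless it is itself the first incident, the alarm makes $\eta\ge\beta_\ell^3\epsilon/M$. So at most $3N_\ell^{1/8}+2$ doublings occur between the alarm and the first incident.

Let $n_k$ count the compound nodes of level $k$ that are active in this period, and put $n_{K-1}=1$. Each such node is of one of four kinds:

- it is in progress at the alarm (at most one node);
- it is the first of its siblings (at most $n_{k-1}$ nodes);
- it is the first level-$k$ node to start after the alarm;
- it follows a sibling that contains one of the later doublings.

Thus $n_k\le n_{k-1}+3N_\ell^{1/8}+4$, and so $n_k\le4kN_\ell^{1/8}$. For $k\ge\ell$, level-$k$ nodes run at most $2^{4k}n_{k-1}$ trials in this period.

A level-$k$ merge increases $|\mathcal A|_{\bar r}$ by at most $|\mathcal B|_{\bar r}+\gamma_k$, provided $|\mathcal A|_{\bar r}+|\mathcal B|_{\bar r}\le1$. Unroll this inequality through the children executed after the alarm. Their trials and all pruning errors contribute in total at most
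$$\sum_{k\ge\ell}\big(2^{5k}N_\ell^{1/8}N_k^{-1/2}+N_{k+1}\gamma_k\big)\le\tfrac14\sqrt{\omega_\ell}.$$

Just before the merge that triggers the alarm, $|\mathcal A|_{\bar r}^2\le2\omega_\ell$. This follows from the preceding test, or is trivial if the node has just started. The child in that merge has
$$|\mathcal B|_{\bar r}^2\le2/N_{\ell+1}+5\omega_{\ell+1}\le\omega_\ell/16,$$
by the induction hypothesis or because it is a trial.

The three contributions sum to at most $(\sqrt2+\frac12)\sqrt{\omega_\ell}\le2\sqrt{\omega_\ell}$. This is below $1$, so the proviso holds at each successive merge. ∎

**Lemma 8.** No incident occurs.

*Proof.* Suppose the first incident is a doubling. Tests cannot have produced its step size $\eta>2\epsilon/M$, so all trials of the failing node used this $\eta$. They all had $\Delta(c)\le M\eta$. If such a trial exits, Lemma 2 with $x=c$ gives
$$Z\ge\eta T\,(M^2/2-M-1/2)>(M/5)\rho\sqrt T.$$
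By (E3) the node cannot fail, a contradiction.

Suppose instead that the first incident is a test at level $\ell$. Write $\gamma=\gamma_\ell$. By Lemma 7 at level $\ell+1$ and the bound on trials, any $k$ consecutive children of level-$\ell$ nodes up to this moment satisfy
$$\sum_J|\mathcal B_J|_{\bar r}^2\le\Big(1+\frac1{\ell+1}\Big)\frac k{N_{\ell+1}}+5\omega_{\ell+1}.\tag{11}$$

Within a level-$\ell$ node, let $X=|\mathcal A|_{\sigma_\ell}^2$, which starts at $0$. Suppose $X\le\omega'_\ell$ before step (a) for a child $J$. Then $\|v_J^-\|^2\le X$. By Lemma 6(iii), $\|a_J\|^2\le4\omega'_\ell$, so the indicator in $Y_J$ equals $1$.

Let $v_J$ attain $|\mathcal B_J|_{\bar r}$. Apply Lemma 6(iv) and (10) with $h=(\bar r/\beta_\ell)a_J$ and $\epsilon'=3\epsilon$. They give
$$\langle v_J-V_J,a_J\rangle\le\gamma,\qquad\langle V_J,a_J\rangle\le\gamma+Y_J/2.$$
Since $\|a_J-v_J^-\|\le8\gamma$, it follows that
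$$\|v_J^-+v_J\|^2\le X+\|v_J\|^2+Y_J+20\gamma.$$
The vector $v_J^-+v_J$ has label at most $\sigma_\ell$, and its norm is below $1$ by the triangle inequality. Pruning adds at most $3\gamma$ to the squared norm. Hence
$$X_{\rm new}\le X+|\mathcal B_J|_{\bar r}^2+Y_J+23\gamma.\tag{12}$$

Sum (12) over the children of this node so far, and use (11) and (E4):
$$X_{\rm new}\le2/N_\ell+5\omega_{\ell+1}+2\ell\sqrt{\omega'_\ell/N_\ell}+23N_{\ell+1}\gamma\le\omega'_\ell.$$
By induction, (12) holds at every level-$\ell$ merge up to the incident.

Now sum (12) over the nodes $i,\dots,j$, and put $\mu=(j-i+1)/N_\ell$:
$$\sum_{k=i}^j|\mathcal A_k|_{\sigma_\ell}^2\le\Big(1+\frac1{\ell+1}\Big)\mu+5\omega_{\ell+1}+2\ell\sqrt{\omega'_\ell\mu}+23N_{\ell+1}\gamma.$$
We have $2\ell\sqrt{\omega'_\ell\mu}\le\frac\mu{\ell(\ell+1)}+\ell^3(\ell+1)\omega'_\ell$. So the right side is at most $(1+1/\ell)\mu+\omega_\ell$. Thus (3) holds at $\sigma_\ell$, a contradiction. ∎

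### B.4 Completing the induction

*The trials make at least $m/8$ steps.* Give a level-$\ell$ node the length $1/N_\ell$. The simple nodes then partition an interval of length $1$.

Since $\eta\le4\epsilon/M\le R$, there are at most $N_K^{1/8}+K\log_2m\le N_L/2$ doublings. So the failing nodes of level $L$ have total length at most $1/2$.

Any other failing node follows a sibling of equal length that contains no failing node. These siblings are pairwise disjoint: if one lay strictly inside another, so would its failing successor. Hence the simple nodes that do not fail have total length at least $1/4$. At least half of their trials run to full length, which gives $m/8$ steps.

*The output of Refine.* Apply (10) to all trials, with $h=0$ and $\epsilon'=(1+1/M)\epsilon$. By convexity,
$$\Delta(\hat w)\le(1+11/M)\epsilon.\tag{13}$$

Next take $h=h_*$ and $\epsilon'=2\epsilon/M$. The level-$K$ nodes have $N_{K+1}$ children $J$. By Lemma 7 and the bound on trials, each returns a vector of norm at most $1$ with label at most $\bar r$. So Lemma 6(iv) gives
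$$-\langle V_J,h_*\rangle\le\gamma_{K+1}\bar r+2\operatorname{dist}(w_0).$$
Substituting in (10) and using (E2),
$$\Delta(\hat w)\le\frac{48\epsilon}M+40MN_{K+1}\frac{\operatorname{dist}(w_0)}{\sqrt m}\le\frac{49\epsilon+N_K^{4q}\chi}M.\tag{14}$$
The last step uses (5) with $\kappa=N_K^2$.

*The recursive call.* By Lemma 1(ii), $\chi(m/16)\le4^{q+1}\chi$. Outside an event of probability $e^{-2b}$, the induction hypothesis gives both
$$\epsilon\le(4^{q+1}N_{K+1}^{4q}+1)\chi\qquad\text{and}\qquad\epsilon\le\Big(1+\frac{12}{M_{K+1}}\Big)\Delta(w)+\frac32\sqrt{\beta_K}\,\chi.$$
The first bound and (14) give (6), because $M=2^{K^2/4}$ dominates $(N_{K+1}/N_K)^{4q}=2^{4q(2K+1)}$. The second bound and (13) give (7). The exceptional events have total probability at most $2e^{-2b}\le e^{-b}$. ∎

## Appendix C. Proofs of Theorems 1 and 2

Here $C$ denotes constants that depend only on $q$. For every $\lambda>0$, the EBC implies
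$$\operatorname{dist}(w,\mathcal W_*)\le(P(w)-P_*)/\lambda+(\alpha\lambda^\theta)^{1/(2-\theta)}.$$
Indeed, if the distance exceeds the first term, the EBC bounds it by the second.

Suppose $q\ge\theta/(2-\theta)$, and take $\lambda=\kappa\hat G/\sqrt m$. For the objective $P/\hat G$ on $\mathcal W$, we obtain
$$\hat G\chi(m)\le(\alpha\hat G^2/m)^{1/(2-\theta)}+\hat GRm^{-q/2}.\tag{15}$$

**Proof of Theorem 2.** The bias is zero and $m\ge n/(8b)$. Combine Lemma 4, (6) and (15) with $\hat G=G$. ∎

**Lemma 9.** There is $j_0=j_0(q)$ such that the following holds for each $J\ge j_0$ with $T\ge8J^22^J$, outside an event of probability at most $2e^{-2^J}$. If Sweep$(T)$ has bias at most $2^J$, then its output has $\Delta\le CJ^C\chi(m_J)$.

*Proof.* We have $j^{16}\le N_{K_j}\le2^{400}j^{25}$. Choose $j_0$ with $K_{j_0}\ge K_0$. Proposition 1 applies to all stages $j\ge J$, with total exceptional probability at most $2e^{-2^J}$.

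Whatever the earlier stages did, (6) gives $\Delta\le CJ^C\chi(m_J)$ after stage $J$. By (7) and Lemma 1(ii), a later stage $j$ multiplies $\Delta$ by at most $1+12j^{-4}$ and adds at most
$$2^{1-j^2/2}(4j^22^j)^q\chi(m_J).$$
The product of the multipliers converges, and the additions sum to at most $C\chi(m_J)$. ∎

**Proof of Theorem 1.** Fix an integer $q\ge\frac\theta{2-\theta}\vee8p$, and put $\nu=\Lambda/n$. The excess risk never exceeds $GR$, so we may assume $\nu\le1$.

*The selected sweep is long.* Always $\hat G\le2G$, and each abort more than doubles $\hat G$. Suppose there were fewer than $\log_2n$ aborts. The initial queries, together with the first sweep at each value of $\hat G$, use at most $(\log_2n+2)T_0\le n/2$ samples.

Every other sweep has twice the budget of the preceding completed sweep, and the same $\hat G$. In particular some sweep completes. Let $S$ be the highest score. Summing over the values taken by $\hat G$,
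$$n/2\le\sum_{\hat G}4S\sqrt{\hat G}\le20S\sqrt G.$$
The selected sweep therefore has
$$T\ge\frac n{40}\sqrt{\hat G/G}.\tag{16}$$

*Case 1: the selected sweep has $\hat G\le2G\sqrt\nu$, or PFSA returns $w_1$ by default.* In the default case the initial $\hat G$ is at most $2G/n$. In both situations, a block of at least $T_0/2$ answers at $\hat w$ all had norm at most $2G\sqrt\nu$.

Let $\pi$ be the probability of a larger answer at the point of such a block. There are at most $n$ blocks. Outside an event of probability $e^{-\Lambda}$, every block without a larger answer has $\pi\le2(\Lambda+\log n)/T_0$. So $P$ has a subgradient at $\hat w$ of norm
$$\lambda\le2G\sqrt\nu+CG\,\frac{(\Lambda+\log n)\log n}n\le CG\sqrt\nu\log\Lambda.$$
Here we used $\log n=\log\Lambda+\log(1/\nu)$. Convexity and the EBC give $P(\hat w)-P_*\le(\alpha\lambda^2)^{1/(2-\theta)}$, which implies (4).

*Case 2: the selected sweep has $\hat G>2G\sqrt\nu$.* Say that a sweep has *class* $i\ge0$ if
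$$2^{-i}G<\hat G\le2^{1-i}G\qquad\text{and}\qquad n2^{-i/2}/40\le T\le n.$$
The class is determined when the sweep starts, and at most $i+7$ sweeps have class $i$. By (16), the selected sweep has a class $i$, and $2^i\le\nu^{-1/2}$.

Consider a sweep of class $i$. If it completes, it coincides with a sweep run on the truncated answers $g\,\mathbf 1\{\|g\|\le\hat G\}/\hat G$. Let $\pi_t$ be the conditional probability that answer $t$ has norm above $\hat G$. The bias of the truncated sweep is at most $2^i\sum_t\pi_t$.

The process $\mathbf 1\{\text{no abort so far}\}\exp(\sum\pi_t)$ is a supermartingale. Put $\Lambda_i=\Lambda+i+3$. The probability that the sweep completes with $\sum_t\pi_t>\Lambda_i$ is then at most $e^{-\Lambda_i}$.

Let $J=j_0\vee\lceil\log_2(2^i\Lambda_i)\rceil$. Then
$$J\le C(1+i)\log\Lambda,\qquad\frac{8J^22^J}T\le CJ^32^{3i/2}\nu\le CJ^3\nu^{1/4}.\tag{17}$$
Apply Lemma 9 with this $J$ to every classed sweep that has $T\ge8J^22^J$. All exceptional events of Case 2 together have probability at most $\sum_i3(i+7)e^{-\Lambda_i}\le\delta/2$.

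If the selected sweep has $T\ge8J^22^J$, then Lemma 9, (15) and (17) give
$$P(\hat w)-P_*\le CJ^C\Big[2^{-i/4}(\alpha G^2\nu)^{\frac1{2-\theta}}+2^{-i}GR\,\nu^{q/8}\Big].$$
This implies (4), because $(1+i)^C2^{-i/4}$ is bounded.

If instead $T<8J^22^J$, then (17) and $i\le\frac12\log_2(1/\nu)$ force $1/\nu\le C(\log\Lambda)^C$. The trivial bound $GR$ then implies (4).

The two cases together fail with probability at most $\delta$, which proves (4).

*Expectation.* We have $\psi(\Lambda/n)\le\Lambda^C\psi(1/n)$. The algorithm does not depend on $\delta$, so for every $\Lambda\ge3$,
$$\Pr\big(P(\hat w)-P_*>C\Lambda^C\psi(1/n)\big)\le20e^{-\Lambda}.$$
Integrating this tail gives the bound in expectation. ∎

## Appendix D. Proof of Theorem 3

Let $\mu^2=\log(1/\delta)/(6n)$, so that $\mu\le1/2$. Define $R$ by $R^{2-\theta}=\alpha(G\mu)^\theta$. Take $\mathcal W=[-R/2,R/2]$ and $f(w,z)=Gzw$, where $z\in\{-1,1\}$ has mean $\mu$ or $-\mu$.

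In both problems $P(w)-P_*=G\mu\operatorname{dist}(w,\mathcal W_*)$, and the distance is at most $R$. So EBC$(\theta,\alpha)$ holds. An output in the wrong half of the interval has excess risk at least
$$G\mu R/2=\tfrac12(\alpha G^2\mu^2)^{1/(2-\theta)}.$$

The Kullback–Leibler divergence between the two sample laws is $n\mu\log\frac{1+\mu}{1-\mu}\le3n\mu^2$. By the Bretagnolle–Huber inequality [6, 14], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. One of them is therefore at least $\sqrt\delta/4>\delta$. ∎
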